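\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{scheme}{Sampling Scheme}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}

\title{An Elementary Proof of the Limit Theorem for Ancestral Inference in Branching Processes in Random Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mean number of ancestors of a branching process in a random environment can be estimated from the later generations of independent replicates. Jiang and Vidyashankar showed that a moment estimator is consistent and, after a data-dependent scaling, asymptotically normal. We give a short proof of their theorem. The only probabilistic limit theorems it quotes are the law of large numbers and the Lindeberg--Feller theorem, and it uses no moment of the population size beyond the second. One truncation gives the Lindeberg condition, and a first-moment estimate controls the random scaling in all three sampling regimes. We also correct a sign in the limiting variance when the first observed generation is fixed.
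\end{abstract}

\section{Introduction}

In a polymerase chain reaction, or at the start of an epidemic, a population becomes measurable only after it has grown for some time. Ancestral inference seeks to recover its mean initial size from these late measurements. The problem was studied for Galton--Watson processes with random effects by \cite{HV}, and for branching processes in random environments (BPRE) by \cite{VL}. \cite{JV} let both the number of replicates and the number of generations diverge. Their main result (Theorem 2.1 there) is a central limit theorem for an estimator in which the growth rate and the scaling are both estimated from the data. This paper gives a simpler proof of that result.

\vspace{0.1in}
\noindent\textbf{Probability model:} Let $\zeta_0,\zeta_1,\dots$ be i.i.d.\ environments, and let $Z_0$ be a positive integer-valued random variable independent of them. Given these variables, the offspring numbers $\xi_{l,k}$ are independent with laws $p(\cdot\,|\,\zeta_l)$, and
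\[
Z_{l+1}=\sum_{k=1}^{Z_l}\xi_{l,k},\qquad l\ge0 .
\]
Put $M_l=\E[\xi_{l,1}\,|\,\zeta_l]$ and
\[
m_A=\E Z_0,\quad m=\E M_0,\quad m_s=\E M_0^s,\quad
\gamma^2=\E\,\Var(\xi_{0,1}\,|\,\zeta_0),\quad r=\sqrt{m_2}/m .
\]
The variances $\sigma_A^2=\Var Z_0$ and $\sigma^2=\Var M_0$ are parameters of the model and are finite throughout, as they are in the statements and proofs of \cite{JV}. We drop the asterisks used in that paper. Its assumptions are the following.
\begin{enumerate}
\item[\textbf{(A1)}] $p(0\,|\,\zeta_0)=0$ almost surely.
\item[\textbf{(A2)}] $p(1\,|\,\zeta_0)<1$ almost surely.
\item[\textbf{(A3)}] $\gamma^2<\infty$.
\item[\textbf{(A4)}] $m_{4+2\delta}<\infty$ and $\E Z_0^{4+2\delta}<\infty$ for some $\delta>0$.
\end{enumerate}
By (A1) and (A2), $Z_l\ge1$, $M_l\ge1$ and $m_2\ge m^2>m>1$.

We observe $J_n$ independent replicates in generations $\tau_n,\dots,n$, where $d_n=n-\tau_n\ge1$. For any function $G$ of one replicate, $\overline G$ denotes its average over the $J_n$ replicates.

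\begin{scheme}\label{scheme}
One of the following holds: (i) $\tau_n\equiv\tau$; (ii) $d_n\equiv d$; (iii) $\tau_n\to\infty$ and $d_n\to\infty$. In cases (i) and (iii) we set $d=\infty$, so that always $d_n\to d$.
\end{scheme}

\subsection{Our contributions}

We keep the outline of \cite{JV}: prove a central limit theorem with $m$ and $r$ known, and then replace them by their estimates. We also keep their covariance calculation and their splitting of $Z_{l+1}/Z_l$ into $M_l$ and an error. The simplification is in the two hard steps.

The first is the Lindeberg condition. \cite{JV} derive it from the asymptotics of $\E Z_n^{4+2\delta}$ in \cite{HL}. That result needs $\E Z_1^{4+2\delta}<\infty$, which (A1)--(A4) do not provide. In later work, \cite{JV26} treat the case of known $m$ under second moments and find the critical replication rates, using exponential tilting and a factorization involving a martingale and a perpetuity. They do not treat the estimator with $m$ and $r$ estimated. In Lemma \ref{lem-tail} we simply truncate the one-step reproduction errors at level $n$ and apply the triangle inequality. Comparing a BPRE with the product of its conditional means is a well-established idea; see \cite{BD} and Proposition 4.1 of \cite{JV26}. Here it requires neither a change of measure nor martingale convergence.

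The second is the behavior of the estimated scaling. \cite{JV} bound the variance of a sum of squared ratios by a recursion, using the harmonic moment asymptotics of \cite{GLM}, an estimate from \cite{HWW}, and fourth moments of the offspring law. In Lemma \ref{lem-scale} we observe that the errors are geometrically small in $L^1$, so the ordinary law of large numbers suffices.

Section \ref{sec-main} states the theorem, Section \ref{sec-bounds} contains four lemmas, and Section \ref{sec-proof} combines them. Section \ref{sec-disc} compares the limiting variances.

\section{Main Result}\label{sec-main}

Let $R_l=Z_{l+1}/Z_l$ and $S_n=\sum_{l=\tau_n}^nZ_l$. The estimators of $m$, $m_2$ and $r$ are
\[
\hat m_n=\frac1{d_n}\sum_{l=\tau_n}^{n-1}\overline{R_l},\qquad
\hat m_{2,n}=\frac1{d_n}\sum_{l=\tau_n}^{n-1}\overline{R_l^2},\qquad
\hat r_n=\frac{\sqrt{\hat m_{2,n}}}{\hat m_n}.
\]
Since $\E S_n=m_AN_n$ with $N_n=\sum_{l=\tau_n}^nm^l$, the ancestral mean is estimated by
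\[
\hat m_{A,n}=\overline{S_n}/\hat N_n,\qquad \hat N_n=\sum_{l=\tau_n}^n\hat m_n^{\,l}.
\]
The limiting variances are expressed through $\lambda_n=\sum_{l=0}^{n-1}\E Z_l^{-1}$ and
\begin{gather*}
\mathfrak D=\frac{m_A\gamma^2}{1-(r^2m)^{-1}}+\frac{(m_A^2+\sigma_A^2)\sigma^2}{1-r^{-2}},\qquad
\sigma_I^2=\frac{\mathfrak D(m-1)^2(m_2+m)}{m^2(m_2-m)(m_2-1)},\\
\sigma_F^2(d)=\frac{\mathfrak D(m-1)m^{2d+2}}{m_2^{d+1}(m^{d+2}-m)^2}
\left(\frac{2m\,m_2^{d+1}-2m^{d+2}}{m_2-m}-\frac{(m+1)(m_2^{d+1}-1)}{m_2-1}\right).
\end{gather*}
These constants are defined only when $r>1$, that is, when $M_0$ is not constant. This condition is therefore implicit in the original statement, and we make it explicit.

\begin{theorem}\label{thm}
Assume (A1)--(A3), Sampling Scheme \ref{scheme}, and $n/\log J_n\to0$. Then $\hat m_{A,n}\xrightarrow{p}m_A$, and $\lambda_n$ has a finite limit $\lambda$. If also $r>1$ and (A4) holds (or merely $m_4<\infty$), then $\sigma_I^2$ and $\sigma_F^2(d)$ are positive and finite, and
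\[
\frac{\sqrt{J_n}}{\hat r_n^{\,n}}\,(\hat m_{A,n}-m_A)\xrightarrow{d}N(0,\sigma_\tau^2),\qquad
\sigma_\tau^2=\begin{cases}
\exp\!\big(-(\lambda-\lambda_\tau)\gamma^2/m_2\big)\,\sigma_I^2&\text{in case (i)},\\
\sigma_F^2(d)&\text{in case (ii)},\\
\sigma_I^2&\text{in case (iii)}.
\end{cases}
\]
\end{theorem}

\begin{remark}[The sign in case (i)]
In \cite{JV} the exponent is printed with a plus sign. Theorem \ref{thm} shows that the printed formula is incorrect whenever $\gamma^2>0$. The reason is that $\hat m_{2,n}$ is biased upward, so $(\hat r_n/r)^n$ has a limit greater than one, as Theorem 5.3 of that paper also finds. Dividing by this factor reduces the variance. All other conclusions are as originally stated.
\end{remark}

\section{Probability Bounds and Convergence Rates}\label{sec-bounds}

The hypotheses of the first sentence of Theorem \ref{thm} are in force from now on. In particular, $K^n/J_n\to0$ for every $K>0$. We write $\|\cdot\|$ for the $L^2$ norm and $x_+=\max(x,0)$.

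Let $\F_l=\sigma(Z_0,\dots,Z_l,\zeta_0,\dots,\zeta_{l-1})$, which is independent of $(\zeta_l,\zeta_{l+1},\dots)$. Define the reproduction errors by
\[
\Delta_0=Z_0,\qquad \Delta_{l+1}=Z_{l+1}-M_lZ_l .
\]
Given $\F_l$ and $\zeta_l$, the variable $\Delta_{l+1}$ is a sum of $Z_l$ centered i.i.d.\ terms. Hence
\begin{equation}\label{eq-step}
\E[\Delta_{l+1}\,|\,\F_l,\zeta_l]=0,\qquad \E[\Delta_{l+1}^2\,|\,\F_l]=\gamma^2Z_l .
\end{equation}
It follows that $\E[Z_{l+1}\,|\,\F_l]=mZ_l$, that $\|\Delta_{l+1}\|^2=\gamma^2m_Am^l$, and that $\E Z_{l+1}^2=m_2\E Z_l^2+\gamma^2m_Am^l$. Therefore
\begin{equation}\label{eq-c}
c_l:=\frac{\E Z_l^2}{m_2^l}\ \nearrow\ c:=\E Z_0^2+\frac{\gamma^2m_A}{m_2-m}.
\end{equation}

The first two lemmas concern $X_n=S_n/N_n$, which has mean $m_A$.

\begin{lemma}\label{lem-var}
The sequence $r^{-2n}\E X_n^2$ has a limit $v(d)\in(0,\infty)$. If $r>1$, then $v(d)=\sigma_F^2(d)$ for $d<\infty$, and $v(\infty)=\sigma_I^2$.
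\end{lemma}

\begin{proof}
Expand $S_n^2$ using $\E Z_lZ_{l+i}=m^i\E Z_l^2$, and put $h=n-l$. With
\[
w_h=m_2^{-h}\Big(1+2\sum_{i=1}^hm^i\Big)=\frac{2m^{h+1}-m-1}{(m-1)m_2^h},
\]
which is summable because $m_2>m$, dominated convergence and \eqref{eq-c} give
\begin{equation}\label{eq-v}
r^{-2n}\E X_n^2=\frac{\sum_{h=0}^{d_n}c_{n-h}w_h}{\big(\sum_{h=0}^{d_n}m^{-h}\big)^2}
\ \longrightarrow\ v(d):=\frac{c\sum_{h=0}^{d}w_h}{\big(\sum_{h=0}^{d}m^{-h}\big)^2}\in(0,\infty).
\end{equation}
It remains to match the constants. If $r>1$, then $\mathfrak D=m_2c$, since $r^2m=m_2/m$ and $1-r^{-2}=\sigma^2/m_2$. For $d<\infty$ the two sums in $v(d)$ are
\[
\frac1{(m-1)m_2^d}\left(\frac{2m\,m_2^{d+1}-2m^{d+2}}{m_2-m}-\frac{(m+1)(m_2^{d+1}-1)}{m_2-1}\right)
\quad\text{and}\quad\frac{m^{d+2}-m}{(m-1)m^{d+1}}.
\]
For $d=\infty$ they are $\frac{m_2(m_2+m)}{(m_2-m)(m_2-1)}$ and $\frac m{m-1}$. Substitution gives $\sigma_F^2(d)$ and $\sigma_I^2$.
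\end{proof}

The next lemma says that rare events carry a negligible part of this second moment.

\begin{lemma}\label{lem-tail}
If $m_4<\infty$ and $\Prob(A_n)=O(1/J_n)$, then $\|X_n\one_{A_n}\|=o(r^n)$.
\end{lemma}

\begin{proof}
Let $\Pi_{k,l}=M_k\cdots M_{l-1}$, with $\Pi_{l,l}=1$. Iterating $Z_{l+1}=M_lZ_l+\Delta_{l+1}$ gives $Z_l=\sum_{k=0}^l\Delta_k\Pi_{k,l}$. Since $\Delta_k\le n+(\Delta_k-n)_+$ and $\Pi_{k,l}\le\Pi_{0,n}$ for $k\le l\le n$,
\[
0\le S_n\le(n+1)^3\,\Pi_{0,n}+\sum_{0\le k\le l\le n}(\Delta_k-n)_+\,\Pi_{k,l}.
\]
Now $\Delta_k$ is independent of $\Pi_{k,l}$, and $\|\Pi_{k,l}\|=m_2^{(l-k)/2}$. By the triangle and Cauchy--Schwarz inequalities,
\[
\|S_n\one_{A_n}\|\le(n+1)^3\big(m_4^n\,\Prob(A_n)\big)^{1/4}
+\Big(\sum_{l=0}^nm_2^{l/2}\Big)\sum_{k\ge0}m_2^{-k/2}\|(\Delta_k-n)_+\| .
\]
The first term tends to zero because $J_n$ grows faster than any exponential. The sum over $l$ is $O(m_2^{n/2})$. The sum over $k$ tends to zero by dominated convergence, since its $k$th term tends to zero and is at most $m_2^{-k/2}\|\Delta_k\|=O((m/m_2)^{k/2})$. Thus $\|S_n\one_{A_n}\|=o(m_2^{n/2})$, and we divide by $N_n\ge m^n$.
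\end{proof}

We turn to the estimated parameters. Write $R_l=M_l+Y_l$ with $Y_l=\Delta_{l+1}/Z_l$. By \eqref{eq-step},
\begin{equation}\label{eq-Y}
\E Y_l=\E M_lY_l=0,\qquad \E Y_l^2=\gamma^2\,\E Z_l^{-1}.
\end{equation}
A classical convexity argument bounds the last expectation; see \cite{HB} and \cite{Piau} for bounds of this kind. Let $a=\E\,\xi_{0,1}^{-1}$, so that $a<1$ by (A1) and (A2). Convexity of $1/x$ gives $Z_l/Z_{l+1}\le Z_l^{-1}\sum_{k=1}^{Z_l}\xi_{l,k}^{-1}$. Hence $\E[Z_{l+1}^{-1}\,|\,\F_l]\le aZ_l^{-1}$, and
\begin{equation}\label{eq-harm}
\E Z_l^{-1}\le a^l .
\end{equation}
In particular, $\lambda=\lim\lambda_n$ is finite.

\begin{lemma}\label{lem-mean}
Both $n\log(\hat m_n/m)$ and $N_n/\hat N_n-1$ are $O_p(n/\sqrt{J_n})$.
\end{lemma}

\begin{proof}
By \eqref{eq-Y}, each $R_l$ has mean $m$ and variance at most $\sigma^2+\gamma^2$. So
\[
\|\hat m_n-m\|\le\max_l\|\overline{R_l}-m\|\le\sqrt{(\sigma^2+\gamma^2)/J_n},
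\]
which gives the first claim. The ratio $\hat N_n/N_n$ is a weighted average of the powers $(\hat m_n/m)^l$ with $l\le n$. Thus $|\log(\hat N_n/N_n)|\le|n\log(\hat m_n/m)|$, and the second claim follows since $n/\sqrt{J_n}\to0$.
\end{proof}

\begin{lemma}\label{lem-scale}
If $m_4<\infty$, then $(\hat r_n/r)^{2n}\xrightarrow{p}e^\beta$, where $\beta=(\lambda-\lambda_\tau)\gamma^2/m_2$ in case (i), and $\beta=0$ in cases (ii) and (iii).
\end{lemma}

\begin{proof}
Let $D_l=R_l^2-M_l^2=Y_l^2+2M_lY_l$. By \eqref{eq-Y}, \eqref{eq-harm} and Cauchy--Schwarz, $\E D_l=\gamma^2\E Z_l^{-1}$ and $\E|D_l|=O(a^{l/2})$. We have
\[
n(\hat m_{2,n}-m_2)=\frac n{d_n}\sum_{l=\tau_n}^{n-1}\big(\overline{M_l^2}-m_2\big)
+\frac n{d_n}\sum_{l=\tau_n}^{n-1}\big(\overline{D_l}-\E D_l\big)
+\frac n{d_n}\gamma^2(\lambda_n-\lambda_{\tau_n}).
\]
The first term has $L^2$ norm at most $n\sqrt{m_4/J_n}\to0$. Since $n/d_n\le1+\tau_n$, the second has $L^1$ norm at most
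\[
\sum_{l\ge0}(1+l)\,\E\big|\overline{D_l}-\E D_l\big| .
\]
Each summand tends to zero by the law of large numbers in $L^1$, and is $O((1+l)a^{l/2})$ uniformly in $n$. So the series tends to zero. The third term tends to $\gamma^2(\lambda-\lambda_\tau)$ in case (i), and is $O((1+\tau_n)a^{\tau_n})\to0$ in the other cases. Hence $n(\hat m_{2,n}/m_2-1)\xrightarrow{p}\beta$, and by Lemma \ref{lem-mean},
\[
2n\log(\hat r_n/r)=n\log(\hat m_{2,n}/m_2)-2n\log(\hat m_n/m)\xrightarrow{p}\beta.\qedhere
\]
\end{proof}

\section{Proof of the Main Result}\label{sec-proof}

We use the Lindeberg--Feller theorem \citep[Theorem 27.2]{Bill} in the following form. Suppose that $\E U_n=0$, that $\E U_n^2\to v\in(0,\infty)$, and that $\E[U_n^2;\,|U_n|>\epsilon\sqrt{J_n}]\to0$ for every $\epsilon>0$. Then the average of $J_n$ independent copies of $U_n$ satisfies $\sqrt{J_n}\,\overline{U_n}\xrightarrow{d}N(0,v)$.

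\begin{proof}[Proof of Theorem \ref{thm}]
By Lemma \ref{lem-var}, $\Var\overline{X_n}=O(r^{2n}/J_n)\to0$, so $\overline{X_n}\xrightarrow{p}m_A$. By Lemma \ref{lem-mean},
\begin{equation}\label{eq-plug}
\hat m_{A,n}=(N_n/\hat N_n)\,\overline{X_n}=\overline{X_n}+O_p(n/\sqrt{J_n}).
\end{equation}
This proves consistency. Finiteness of $\lambda$ was shown in \eqref{eq-harm}.

Now let $r>1$ and $m_4<\infty$, and put $U_n=r^{-n}(X_n-m_A)$. Then $\E U_n=0$ and, by Lemma \ref{lem-var}, $\E U_n^2\to v(d)\in(0,\infty)$. By Chebyshev's inequality, $A_n=\{|U_n|>\epsilon\sqrt{J_n}\}$ has probability $O(1/J_n)$. Lemma \ref{lem-tail} gives
\[
\|U_n\one_{A_n}\|\le r^{-n}\|X_n\one_{A_n}\|+m_Ar^{-n}\to0,
\]
which is the Lindeberg condition. Together with \eqref{eq-plug}, this yields
\[
r^{-n}\sqrt{J_n}\,(\hat m_{A,n}-m_A)=\sqrt{J_n}\,\overline{U_n}+O_p(nr^{-n})\xrightarrow{d}N(0,v(d)).
\]
Finally, multiply by $(r/\hat r_n)^n$, which tends in probability to $e^{-\beta/2}$ by Lemma \ref{lem-scale}. The limit is normal with mean zero and variance $e^{-\beta}v(d)=\sigma_\tau^2$.
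\end{proof}

\section{Discussion}\label{sec-disc}

The proof uses second moments of the ancestor and offspring numbers, and the fourth moment of the conditional mean $M_0$. It therefore covers offspring laws with infinite third moment, which (A1)--(A4) allow.

Formula \eqref{eq-v} also orders the limiting variances. Since $m^{|i-k|}m_2^{-\max(i,k)}=m^{-i-k}r^{-2\max(i,k)}$, the ratio $v(d)/c$ is the average of $r^{-2\max(i,k)}$ over $0\le i,k\le d$ with weights proportional to $m^{-i-k}$. When $r>1$, increasing $d$ adds only smaller values to this average, so $v(d)$ is strictly decreasing. Hence, for every finite $d$,
\[
\exp\!\big(-(\lambda-\lambda_\tau)\gamma^2/m_2\big)\,\sigma_I^2\ \le\ \sigma_I^2\ <\ \sigma_F^2(d).
\]
This reverses the ordering in Remark 2.1 of \cite{JV}. It is consistent with their simulations, in which case (ii) has the largest variance.

\end{document}
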